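# COMBINING LEAST SQUARES BASED MODEL SELECTION METHODS ON THE FULL SAMPLE UNDER NON-NORMAL ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Oracle inequalities for combining general model selection methods usually concern candidates fitted to part of the data, whereas users fit them to all of it. We close this gap for linear models with i.i.d. non-normal errors in two settings. The $K$ candidates are arbitrary functions of the Gram matrix of the predictors and the response, and each uses all $n$ observations. We construct a convex combination whose mean squared error at the design points exceeds that of the best candidate by $O_P(\log K/n)$.

The first setting is any fixed design with leverages at most $n^{-\gamma}$, $\gamma>0$. Here the unknown error law is symmetric, has a moment of order $\gamma$, and dominates a multiple of a normal law. The second is a normal design of any dimension $p$, with bounded signal variance. Here the errors either have tails at least as heavy as the Cauchy, or have mean zero, four moments, and a variance that is known if $p>n/2$.

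For normal errors no such bound holds. In the first setting, for errors with finite Fisher information $I$, variance $\sigma^2\le\infty$, and infinite sixth moment, the asymptotic worst-case price lies between 2 and 4 times $\log K/\{n(I-\sigma^{-2})\}$.

*Key words and phrases:* Aggregation, Fisher information, heavy tails, LASSO, oracle inequality, SCAD.

## 1. Introduction

A regression analyst has many model selection methods at hand, among them the LASSO, SCAD, adaptive LASSO, and stepwise search, each with several tuning rules. Which one predicts best depends on unknown features such as sparsity and noise level. Combining aims to make the choice unnecessary. The weighted fit should be almost as accurate as the best of the fits that the analyst actually computed.

The general theory delivers something different. The optimal price $\log K/n$ for combining $K$ candidates is obtained by fitting them on one part of the data and weighting them on another (Nemirovski (2000), Yang (2001), Tsybakov (2003), Catoni (2004)). The benchmark is then a method run on fewer observations. For a method that converges at a parametric rate, halving the sample roughly doubles the risk, and this can exceed the whole difference between the candidates.

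Splitting can be avoided for special candidates. The rate $\log K/n$ holds for projections (Leung and Barron (2006)) and affine estimators (Bellec (2018)), and Peng (2026) treats convex and linear aggregation of affine estimators. For nonlinear estimators under normal errors, Bellec and Zhang (2021) assume Lipschitz continuity, while Baraud, Giraud, and Huet (2014) allow arbitrary estimators at the cost of a leading constant above one and a dimension penalty. These results do not give the price $\log K/n$ for discontinuous rules such as the SCAD tuned by BIC.

Wei and Yang (2012) met this gap when they proposed the $l_1$-ARM. Their theorem concerns half-sample fits and errors with an exponential moment. Their recommended algorithm fits least squares based methods to the full sample and weights them by their *absolute* residuals on the same sample. In simulations with normal predictors and Cauchy-contaminated errors, including a case with $p>n$, it did very well. This raises a question. When the errors are not normal, does least squares leave enough information unused to validate its own output?

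For fixed $p$ there is a classical reason to expect so. If $E\{\varepsilon\psi(\varepsilon)\}=0$ and $E\psi'(\varepsilon)\ne0$, the M-estimator with score $\psi$ is asymptotically independent of the least squares estimator. Stein's identity excludes such a $\psi$ at the normal law. This is close to the decomposition of an inefficient estimator in Hájek (1970) and Hausman (1978).

Model selection, however, matters most when $p$ is large, and then this argument fails. An arbitrary rule can exploit dependence of any order, and residuals are poor substitutes for errors. When $p>n$ there may be no consistent estimator at all.

In this paper we answer the question in high dimensions, for squared error at the design points of a linear model. The main results are as follows.

1. For every fixed design with leverages at most $n^{-\gamma}$, which allows $p$ of order $n^{1-\gamma}$, arbitrary least squares based methods can be combined on the full sample at the price $\log K/n$. The leading constant is one, and the benchmark is the smallest realized loss. The unknown error law is non-normal and symmetric, has a moment of order $\gamma$, and dominates a multiple of a normal law.
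2. For normal designs with bounded signal variance, the same price is attained in any dimension, without sparsity or knowledge of the covariance matrix. Under Cauchy contamination nothing further about the errors need be known. For centered non-normal errors with four moments, the variance must be supplied if $p>n/2$.
3. For symmetric errors with finite Fisher information, no procedure has an asymptotic worst-case price below $2\log K/(nJ)$. Here $J=I-\sigma^{-2}$ is the information that least squares leaves unused, and it vanishes at the normal law. In the setting of the first result, our method comes within a factor of two of this bound when the sixth moment is infinite.

Several ingredients come from earlier work. The weights are those of Q-aggregation (Dai, Rigollet, and Zhang (2012)). We use one-step updates (Bickel (1975)), bias reduction by several independent pilot estimates (Koltchinskii and Li (2023)), and the observation of Brillinger (1983) on transformed responses under normal designs. Non-normality plays a related role in higher-order orthogonal estimation (Mackey, Syrgkanis, and Zadik (2018), Jin, Mackey, and Syrgkanis (2025)). Randomization also produces validation data (Rasines and Young (2023)), but it does so by giving the candidates a noisier response.

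Section 2 describes the method, and Section 3 states the theorems. Section 4 contains concluding remarks. All proofs are in the Appendix.

## 2. The Proposed Method

Let $Y=\mu+\varepsilon$ and $\mu=X\beta$, where $X$ is $n\times p$ with rows $x_i^T$ and the errors $\varepsilon_i$ are i.i.d. with law $F$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Scalar functions act on vectors coordinatewise.

Put $\Gamma=(X^TX,X^TY,|Y|^2)$. A method is *least squares based* if its fit is $X\hat\beta$, where $\hat\beta$ is a measurable function of $\Gamma$ and of a randomization $U$ independent of the data. Penalized least squares, stepwise search, and best subset selection are of this kind, with tuning by AIC, BIC, or GCV. No continuity or stability is assumed.

Let $\hat\mu_1,\dots,\hat\mu_K$, $K\ge2$, be such fits. The excess loss of an estimate $\hat\mu$ is

$$\Delta(\hat\mu)=\frac1n|\hat\mu-\mu|^2-\min_{j\le K}\frac1n|\hat\mu_j-\mu|^2 .$$

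We construct a validation vector $\tilde\mu$ from the same data. Let $\hat w$ minimize

$$Q(w)=\Big|\tilde\mu-\sum_jw_j\hat\mu_j\Big|^2+\sum_jw_j|\tilde\mu-\hat\mu_j|^2$$

over probability vectors. The combined fit is $\hat\mu=\sum_j\hat w_j\hat\mu_j$.

### 2.1. The validation vector for a fixed design

Reparametrize the column space so that $X^TX=I_p$. The leverages are then $|x_i|^2$. For a set $B$ of observations, let $G_B=X_B^TX_B$. The inputs are $\gamma\in(0,1]$ and an integer $m_0\ge1$. Set

$$\rho=n^{-\gamma^2/8},\quad \kappa=n^{\gamma/8},\quad k=\lceil16/\gamma^2\rceil,\quad q=\lceil24/\gamma^3\rceil+1,\quad R_r=\kappa\rho^{\,r-q}.$$

For a function $g$ on the line, define its polarization

$$g^{[k]}(y_1,\dots,y_k)=\frac1{k!}\sum_{\emptyset\ne H\subset\{1,\dots,k\}}(-1)^{k-|H|}|H|^k\,g\Big(\frac1{|H|}\sum_{l\in H}y_l\Big).$$

The *update* of pilot estimates $\beta_1,\dots,\beta_k$ on a block $B$ with score $g$ is

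$$\frac1k\sum_{l=1}^k\beta_l+G_B^{-1}\sum_{i\in B}x_i\,g^{[k]}(Y_i-x_i^T\beta_1,\dots,Y_i-x_i^T\beta_k).\tag{2.1}$$

An estimate of level $0$ is least squares on one block. An estimate of level $r$ is the update, on a new block, of $k$ estimates of level $r-1$ built on disjoint sets of blocks. It uses $N_r=1+k+\dots+k^r$ blocks. At levels $1\le r\le q$ the score is $g(y)=R_r\sin(y/R_r)$.

The score at higher levels is learned. Let $b_l(y)=y^{2l-1}e^{-y^2/2}$ and $b=(b_1,\dots,b_m)^T$. Let $V_m=E\{b(\varepsilon_1)b(\varepsilon_1)^T\}$. Let $A_m$ have first row $Eb'(\varepsilon_1)^T$ and further rows $E\{\varepsilon_1^a\,b(\varepsilon_1)^T\}$ for odd $a\le k$. If $A_m$ has full row rank, put

$$\theta_m=V_m^{-1}A_m^T(A_mV_m^{-1}A_m^T)^{-1}(1,0,\dots,0)^T.\tag{2.2}$$

For symmetric $F$, the function $\psi=\theta_m^Tb$ minimizes $E\psi(\varepsilon_1)^2$ over the span of $b_1,\dots,b_m$ subject to

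$$E\psi'(\varepsilon_1)=1,\qquad E\{\varepsilon_1^a\psi(\varepsilon_1)\}=0,\quad 0\le a\le k.\tag{2.3}$$

The algorithm has five steps.

**Step 1.** Partition the observations into $N=N_{q+1}+N_{2q}$ blocks with $|B|\ge n/(2N)$ and $\|NG_B-I_p\|\le\rho$, without using $Y$. Random allocation does this with probability tending to one.

**Step 2.** Use $N_{q+1}$ blocks to obtain $k$ estimates $\beta_1,\dots,\beta_k$ of level $q$, on disjoint sets of blocks, and one spare block $B$. Estimate each entry $E\varphi(\varepsilon_1)$ of $A_m$ and $V_m$ by the average over $i\in B$ of $\varphi^{[k]}(Y_i-x_i^T\beta_1,\dots,Y_i-x_i^T\beta_k)$.

**Step 3.** Take the smallest $m\in[m_0,n]$ with $\lambda_{\min}(\hat A_m\hat A_m^T)\ge1/\log n$. Compute $\hat\theta$ from (2.2) with the estimated matrices, and put $\hat\psi=\hat\theta^Tb$. If this is undefined, put $\hat\psi=0$.

**Step 4.** On the remaining blocks, build an estimate of level $2q$, using the score $\hat\psi$ at levels $q+1,\dots,2q$.

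**Step 5.** Carry out Steps 2–4 for each of the $N$ cyclic relabellings of the blocks. Let $\tilde\beta$ be the average of the results, and set $\tilde\mu=X\tilde\beta$.

### 2.2. The validation vector for a normal design

Suppose that the rows of $X$ are $N(0,\Sigma)$. Let $\hat s^2$ be a working value for the signal variance $s^2=\beta^T\Sigma\beta$. Let $g_l(y)$ be the positive multiple of $y^{l-1}e^{-y^2/2}$ for which $\sup_y(|g_l|+|g_l'|+|yg_l|)=2^{-l}$.

Choose $T=\sum_{l\le n}\theta_lg_l$ with the smallest $|\theta|$ subject to

$$\frac1n\sum_iT'(Y_i)=1,\qquad\frac1n\sum_iY_iT(Y_i)=\hat s^2.\tag{2.4}$$

Take $T=0$ if there is no solution. Set $\tilde\mu=T(Y)$.

**Remarks.**

1. The blocks in Section 2.1 are internal to the validation vector. Every candidate sees all $n$ observations, unperturbed.
2. Tuning by squared error cross validation with a fixed number of equal folds is also covered. For a fixed design, such a method is least squares based for the block diagonal design formed from the folds, so the leverage condition below is needed within folds. For a normal design, compute $\tilde\mu$ on each fold separately. The proof of Theorem 2 then bounds each fold's contribution, with the other folds absorbed in $U$.

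## 3. Theory

Let $\sigma^2\le\infty$ be the second moment of $F$. If $F$ has an absolutely continuous density $f$ with $I=\int f'^2/f<\infty$, put $J=I-\sigma^{-2}$. For symmetric $F$ we have $J\ge0$, with equality exactly when $F$ is normal.

**Condition 1:** $F$ is neither normal nor a point mass.

**Condition 2:** The design is fixed and all leverages are at most $n^{-\gamma}$.

**Condition 3:** $F$ is symmetric about zero, $E|\varepsilon_1|^\gamma<\infty$, and $F\ge\alpha N(0,\sigma_0^2)$ as measures for some $\alpha,\sigma_0>0$.

**Condition 4:** The rows of $X$ are i.i.d. $N(0,\Sigma)$, independent of $\varepsilon$, and $s^2=\beta^T\Sigma\beta\le s_0^2$.

For small $\gamma$, Conditions 1 and 3 hold for the $t$, Cauchy, Laplace, and logistic laws, and for a centered normal law contaminated by any of them.

**Theorem 1.** *Assume Conditions 1–3, and let $\hat\mu$ use the validation vector of Section 2.1.*

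1. *There is a constant $C$, depending only on $F$, $\gamma$, and $m_0$, such that for all $\beta$, all $K$, all least squares based candidates, and all $t\ge1$,*
$$P\Big(\Delta(\hat\mu)>C\,\frac{\log K+t}{n}\Big)\le C\Big(e^{-t}+\frac1n\Big).$$

2. *There is $\tau^2=\tau^2(F,\gamma,m_0)<\infty$ such that, for fixed $K$ and $t>0$, along any sequence of such designs, parameters, and candidates,*
$$\limsup_{n\to\infty}P\Big(\Delta(\hat\mu)>4\tau^2\,\frac{\log K+t}{n}\Big)\le e^{-t}.$$

3. *If also $I<\infty$ and $E\varepsilon_1^6=\infty$, then $\tau^2$ decreases to $1/J$ as $m_0\to\infty$.*

**Theorem 2.** *Assume Conditions 1 and 4. Let $\hat s^2\in[0,s_0^2]$ be a function of $(\Gamma,U)$, and let $\hat\mu$ use the validation vector of Section 2.2. The following hold for all $p$, $\Sigma$, $K$, and least squares based candidates, with $C$ depending only on $F$ and $s_0$.*

1. *For $1\le t\le n/C$, with probability at least $1-Ce^{-t}$,*
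$$\Delta(\hat\mu)\le C\Big\{\frac{\log K+t}{n}+\frac{n(\hat s^2-s^2)^2}{|\varepsilon|^2}\Big\}.$$

2. *If $\liminf_{y\to\infty}yP(|\varepsilon_1|>y)>0$, the second term can be omitted. In particular, one may take $\hat s^2=0$.*

3. *Suppose that $E\varepsilon_1=0$ and $E\varepsilon_1^4<\infty$. Let $\hat\sigma^2$ be $\sigma^2$ if this is known, or the residual mean square of the full model if $p\le n/2$. If $\hat s^2$ is $|Y|^2/n-\hat\sigma^2$ clipped to $[0,s_0^2]$, then $\Delta(\hat\mu)=O_P(\log K/n)$ uniformly.*

**Theorem 3.** *Let $F$ be symmetric with $I<\infty$. Let $\eta>0$ and $c<2/J$, where $2/0=\infty$. There are $p$, an arbitrarily large $K$, and $K$ least squares based methods with the following property. For any fixed designs with $X^TX/n\to I_p$ and $\max_i|x_i|^2/n\to0$, and any estimators $\hat\mu$, even ones that know $F$,*

$$\liminf_{n\to\infty}\ \sup_{|\beta|\le n^{-1/4}}P\Big(\Delta(\hat\mu)>c\,\frac{\log K}{n}\Big)\ge1-\eta.$$

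*The same holds when the rows are i.i.d. $N(0,I_p)$, independent of the errors.*

**Remarks.**

1. By Theorem 3, no procedure satisfies Theorem 1(1) or Theorem 2(3) when the errors are normal. The constants must also grow without bound as $J\to0$.
2. Theorem 1(2)–(3) and Theorem 3 place the best asymptotic coefficient of $\log K/n$ between $2/J$ and $4/J$. When the variance is infinite, $J=I$. The sample then validates the candidates, to first order, as precisely as an efficient estimator from a second sample of size $n$.
3. Theorem 2(2) covers normal predictors with 10% Cauchy contamination, the heavy-tailed setting simulated by Wei and Yang (2012), for every $p$.
4. The benchmark is the best candidate for the realized data. It remains meaningful when outliers make every candidate's risk infinite.

## 4. Concluding Remarks

In the two settings studied, least squares based selection methods can be combined at the price $\log K/n$ without withholding any data from them. Non-normality of the errors is what makes this possible.

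The results have limits. They assume a correct linear model and measure loss at the design points. They do not cover candidates that inspect individual residuals, and they concern new weights rather than those of the $l_1$-ARM. The method of Section 2.2 is simple to compute. That of Section 2.1 uses a number of blocks that is constant in $n$ but very large, so it establishes what is attainable and is not meant for small samples.

We leave open the factor of two in the constant, the optimal constant when the sixth moment is finite, and fixed designs with $p$ proportional to $n$.

## 5. Appendix: Proofs

### 5.1. A deterministic inequality

Let $j_*$ be the first minimizer of $|\hat\mu_j-\mu|$, and write $\hat\mu_*=\hat\mu_{j_*}$. Put $d_j=|\hat\mu_j-\hat\mu_*|$ and $v_j=(\hat\mu_j-\hat\mu_*)/d_j$, with $v_j=0$ if $d_j=0$. For a given $\beta$, each $v_j$ is $X$ times a function of $(\Gamma,U)$. Let $\xi=\tilde\mu-\mu$ and $\Lambda=\max_jv_j^T\xi\ge0$.

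**Lemma 1.** $n\Delta(\hat\mu)\le2\Lambda^2$.

**Proof.** This is the usual Q-aggregation argument. The quadratic part of $Q$ is $|\sum_jw_j\hat\mu_j|^2$, so optimality of $\hat w$ gives

$$2|\tilde\mu-\hat\mu_*|^2-Q(\hat w)\ge|\hat\mu-\hat\mu_*|^2.$$

Also $Q(\hat w)=2|\tilde\mu-\hat\mu|^2+\sum_j\hat w_jd_j^2-|\hat\mu-\hat\mu_*|^2$. Hence

$$n\Delta(\hat\mu)=|\tilde\mu-\hat\mu|^2-|\tilde\mu-\hat\mu_*|^2+2\xi^T(\hat\mu-\hat\mu_*)\le\sum_j\hat w_j\Big(2\Lambda d_j-\frac{d_j^2}2\Big)\le2\Lambda^2.\qquad\square$$

### 5.2. Proof of Theorem 1

Here $C$ and $c$ are positive constants depending only on $F,\gamma,m_0$. We may assume that $n$ is large. "With high probability" (w.h.p.) means with probability at least $1-C/n$. Put $h=n^{-\gamma}$. Then $p\le nh$ and

$$\rho^k\le n^{-2},\qquad\kappa^{-\gamma}=\rho,\qquad\kappa\sqrt h\log n\le\rho^2,\qquad\rho^{1-q}\ge n^{3/\gamma}.\tag{5.1}$$

We use the matrix Bernstein inequality (Tropp (2012)). If independent centered symmetric $p\times p$ matrices $Z_i$ satisfy $\|Z_i\|\le L$ and $\|\sum EZ_i^2\|\le v$, then $P(\|\sum Z_i\|>x)\le2p\exp\{-x^2/(2v+2Lx/3)\}$. Thus, for independent variables $|\zeta_i|\le C$,

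$$\Big\|\sum_i(\zeta_i-E\zeta_i)x_ix_i^T\Big\|\le C\sqrt{h\log n}\quad\text{with probability at least }1-n^{-2}.\tag{5.2}$$

Together with Hoeffding's inequality, this justifies Step 1. We regard the partition as fixed.

**Lemma 2.** *$A_m$ has full row rank for all large $m$. Let $m_*$ be the first such $m\ge m_0$, and put $\psi=\theta_{m_*}^Tb$ and $\tau^2=E\psi(\varepsilon_1)^2$. Then part 3 of Theorem 1 holds.*

**Proof.** The span $\mathcal H$ of all the $b_l$ is the span of the odd Hermite functions. It is therefore dense in the odd Schwartz functions. Each $V_m$ is positive definite because $F$ charges every interval.

The null spaces of $A_m^T$ decrease with $m$. Suppose that none is trivial. Then there are a constant $c_0$ and an odd polynomial $P$, not both zero, with $\int(c_0g'+Pg)\,dF=0$ for all $g\in\mathcal H$. By density and symmetry this holds for all Schwartz $g$. So $c_0F'=PF$, where $F'$ is the distributional derivative of the measure $F$.

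If $c_0=0$, then $P=0$, which is excluded. Otherwise $F$ has a density proportional to $\exp(\int_0^yP/c_0)$. Integrability and the normal minorant force this exponent to be quadratic, contrary to Condition 1.

For part 3, let $\ell=-f'/f$, so that $\int g'\,dF=\int g\ell\,dF$ on $\mathcal H$. Let $\mathcal H_0$ consist of those $g\in\mathcal H$ with $\int y^ag\,dF=0$ for odd $a\le k$. Let $\ell_0$ be the projection of $\ell$ on the closure of $\mathcal H_0$ in $L^2(F)$. As $m_0\to\infty$, $\tau^2$ decreases to $1/\int\ell_0^2\,dF$.

The functional $g\mapsto\int g(\ell-\ell_0)\,dF$ vanishes on $\mathcal H_0$. On $\mathcal H$ it therefore equals $\int gP\,dF$ for some odd polynomial $P$. The odd tempered measure $(\ell-\ell_0-P)F$ annihilates $\mathcal H$, so it is zero, and $P=\ell-\ell_0\in L^2(F)$.

Since $E\varepsilon_1^6=\infty$, we have $P(y)=c_1y$, with $c_1=0$ if $\sigma=\infty$. If $\sigma<\infty$, then $\int y\ell_0\,dF=0$ and $\int y\ell\,dF=1$, so $c_1=\sigma^{-2}$. In both cases $\int\ell_0^2\,dF=J$. $\square$

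We next define the size of a random vector in data-dependent directions. For a $\sigma$-field $\mathcal G$, write $u\prec_{\mathcal G}R$ if

$$P\Big(\max_{j\le K}|z_j^Tu|>CR\sqrt{\log K+t}\Big)\le C(e^{-t}+n^{-1})$$

for all $K\ge1$, $t\ge1$, and $\mathcal G$-measurable vectors $z_j$ with $|z_j|\le1$. The following properties are immediate.

- (a) The relation persists when $\mathcal G$ is reduced, and sizes add over a bounded number of summands.
- (b) If $|u|\le CR$ w.h.p., then $u\prec_{\mathcal G}R$ for every $\mathcal G$.
- (c) If $u\prec_{\mathcal G}R$ and $M$ is a $\mathcal G$-measurable matrix with $\|M\|\le C\delta$ w.h.p., then $Mu\prec_{\mathcal G}\delta R$.
- (d) If $u\prec_{\mathcal G}R$, then w.h.p. $\max_i|x_i^Tu|\le CR\sqrt{h\log n}$ and $|u|\le CR\sqrt{p\log n}$.

For (c), use the directions $M^Tz_j1\{\|M\|\le C\delta\}/(C\delta)$. For (d), use deterministic directions and $t=\log n$.

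Let $S_B=(X_B^T\varepsilon_B,|\varepsilon_B|^2)$. For a family $\mathcal B$ of blocks, let $\mathcal F(\mathcal B)$ be generated by $U$ and the errors outside these blocks. Let $\mathcal G(\mathcal B)$ be generated by $\mathcal F(\mathcal B)$ and $S_B$, $B\in\mathcal B$. Both $\sigma$-fields decrease as $\mathcal B$ grows. Every $\mathcal G(\mathcal B)$ contains $\mathcal S=\sigma(X^T\varepsilon,|\varepsilon|^2,U)$, and the candidates are $\mathcal S$-measurable.

The next lemma is the central step. It says that no function of the least squares statistics can find a direction in which the score vector is large.

**Lemma 3.** *For each block $B$, $X_B^T\psi(\varepsilon_B)\prec_{\mathcal G(\{B\})}1$. Moreover, $z^TX^T\psi(\varepsilon)\to N(0,\tau^2)$ in distribution for any sequence of $\mathcal S$-measurable unit vectors $z$.*

**Proof.** Let $B$ be a block or the whole sample, and put $c_\psi=2\sup|\psi|$. Given the errors and $U$, draw independent signs $\omega_i$, $i\in B$, with means $\psi(\varepsilon_i)/c_\psi$. Marginally the signs are i.i.d. and uniform. Given the signs, the errors are independent with laws

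$$(1+\omega_i\psi/c_\psi)F\ \ge\ (\alpha/2)N(0,\sigma_0^2).$$

We claim that changing one sign $\omega_i$ changes the conditional law of $S_B$ by at most $Cn^{-2}$ in total variation. To prove this, choose units so that $\sigma_0=1$.

Generate each error in $B\setminus\{i\}$ from $N(0,1)$ with probability $\alpha/2$, and from the remaining component of its law otherwise. Let $D$ be the set of indices that use the normal component. By (5.2) and Hoeffding's inequality, with probability $1-Cn^{-2}$ we have $\lambda_{\min}(G_D)\ge c$ and $\nu=|D|-p\ge cn$.

Condition on such a $D$ and on the errors outside $D\cup\{i\}$. Their joint law does not depend on $\omega_i$. Then $S_B$ is a function of

$$W=G_D^{-1/2}(X_D^T\varepsilon_D+x_i\varepsilon_i),\qquad Z=|\varepsilon_D|^2+\varepsilon_i^2-|W|^2.$$

Put $x=G_D^{-1/2}x_i$, so that $|x|\le C\sqrt h$. Given $\varepsilon_i=y$, the density of $(W,Z)$ is

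$$\pi_y(w,z)=\phi_p(w-yx)\,\chi_\nu(z-\lambda),\qquad\lambda=y^2(1+|x|^2)-2y\,x^Tw.$$

Here $\phi_p$ is the standard normal density and $\chi_\nu$ is the chi-squared density with $\nu$ degrees of freedom.

We bound the derivatives in $y$. The $a$th derivative of the first factor is that factor times $|x|^a$ times a Hermite polynomial in $x^T(w-yx)/|x|$. The $a$th derivative of the second factor is a linear combination of

$$\chi_\nu^{(j)}(z-\lambda)\,(\partial_y\lambda)^{2j-a}(\partial_y^2\lambda)^{a-j},\qquad a/2\le j\le a,$$

where $\partial_y\lambda=2y-2x^T(w-yx)$ and $\partial_y^2\lambda=2(1+|x|^2)$.

For $1\le j\le k+1$, the density $\chi_\nu$ is the $j$-fold convolution of $\chi_{\nu/j}$, which is unimodal with maximum $O(\nu^{-1/2})$. Placing one derivative on each factor gives $\int|\chi_\nu^{(j)}|\le C\nu^{-j/2}$. Since $|x|$ and $\nu^{-1/4}$ are at most $C\rho$, Leibniz's rule yields

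$$\iint|\partial_y^{k+1}\pi_y|\,dz\,dw\le C(1+|y|)^{k+1}\rho^{k+1}.$$

The densities of $(W,Z)$ under $\omega_i=1$ and $\omega_i=-1$ differ by $(2/c_\psi)\int\psi(y)\pi_y\,dF(y)$. Expand $\pi_y$ about $y=0$. By (2.3), the terms of degree at most $k$ integrate to zero. The $L^1$ norm of the difference is thus at most

$$C\rho^{k+1}\int|\psi(y)|(1+|y|)^{2k+2}\,dF(y)\le Cn^{-2}.$$

This proves the claim.

Changing the signs one at a time shows that the law of $(\omega,S_B)$ is within $C/n$ of the product of its marginals in total variation. This remains true when $U$ and the errors outside $B$ are adjoined to $S_B$, since they are independent of $(\omega,\varepsilon_B)$.

Now let $z_j$ be $\mathcal G(\{B\})$-measurable with $|z_j|\le1$, so that $|X_Bz_j|\le1$. Write

$$c_\psi^{-1}z_j^TX_B^T\psi(\varepsilon_B)=(X_Bz_j)^T\omega-(X_Bz_j)^T\{\omega-\psi(\varepsilon_B)/c_\psi\}.$$

Apply Hoeffding's inequality and a union bound to the first term under the product law, at a total extra cost $C/n$. Apply them to the second term conditionally on $(\varepsilon,U)$. This proves the first assertion.

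For the second, take $B$ to be the whole sample and $v=Xz$, so that $|v|=1$ and $\max_i|v_i|\le\sqrt h$. Comparison with the product law gives $Ee^{\mathrm itv^T\omega}\to e^{-t^2/2}$. On the other hand,

$$E(e^{\mathrm itv^T\omega}\mid\varepsilon,U)=e^{\mathrm itv^T\psi(\varepsilon)/c_\psi}\exp\Big[-\frac{t^2}2\Big\{1-c_\psi^{-2}\sum_iv_i^2\psi(\varepsilon_i)^2\Big\}\Big]+O(\sqrt h).$$

By (5.2), $\sum_iv_i^2\psi(\varepsilon_i)^2\to\tau^2$ in probability. Hence $Ee^{\mathrm itv^T\psi(\varepsilon)/c_\psi}\to\exp\{-t^2\tau^2/(2c_\psi^2)\}$. $\square$

The vector $X^T\psi(\varepsilon)$ is not observable. It remains to show that $\tilde\beta-\beta$ is close to it in $\mathcal S$-measurable directions. Polarization achieves this by making the update nearly affine in each pilot separately.

Let $e_a$ be the elementary symmetric polynomial of degree $a$. We have

$$g^{[k]}(y+d_1,\dots,y+d_k)=\sum_{a=0}^k\frac{(k-a)!}{k!}g^{(a)}(y)e_a(d)+O\big(\sup|g^{(k+1)}|\max_l|d_l|^{k+1}\big).\tag{5.3}$$

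By Taylor's theorem it suffices to check this for $g(\cdot)=(\cdot-y)^a$ with $a\le k$. In that case the term indexed by $H$, without its sign, is $\sum d_{l_1}\cdots d_{l_a}$, summed over $(l_1,\dots,l_k)\in H^k$. Inclusion–exclusion keeps only the permutations of $(1,\dots,k)$. These contribute $a!(k-a)!\,e_a(d)$, as required. We also use

$$e_a(d)=\sum_{l=1}^kd_l\,e_{a-1}(d_1,\dots,d_{l-1}).\tag{5.4}$$

**Lemma 4.** *In (2.1), let the pilots have errors $u_l=\beta_l-\beta$ and disjoint block families $\mathcal B_l$ not containing $B$. The score $g$ and the pilots may also depend on a common set of further blocks. Suppose that w.h.p.*

$$\sup|g^{(a)}|\le CR^{1-a}\ \ (1\le a\le k+1),\qquad\Big|\int g'\,dF-1\Big|\le C\rho,\qquad\max_{i,l}|x_i^Tu_l|\le C\rho R.$$

*Then the error of the update is*

$$u=G_B^{-1}X_B^Tg(\varepsilon_B)+\sum_{l=1}^kM_lu_l+u^\circ,\tag{5.5}$$

*where $M_l$ is $\mathcal F(\mathcal B_l)$-measurable, and w.h.p. $\|M_l\|\le C\rho$ and $|u^\circ|\le C\rho R$.*

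**Proof.** Apply (5.3) and (5.4) with $y=\varepsilon_i$ and $d_l=-x_i^Tu_l$. W.h.p. the polarized score of each observation $i\in B$ equals

$$g(\varepsilon_i)-\sum_l\{g'(\varepsilon_i)/k+c_{il}\}\,x_i^Tu_l+O(R\rho^{k+1}).\tag{5.6}$$

Here $c_{il}$ depends only on $g,\varepsilon_i,u_1,\dots,u_{l-1}$, and $|c_{il}|\le C\rho$. So (5.5) holds with

$$M_l=G_B^{-1}\sum_{i\in B}\Big\{\frac{1-g'(\varepsilon_i)}k-c_{il}\Big\}x_ix_i^T$$

and $|u^\circ|\le C\sqrt nR\rho^{k+1}\le C\rho R$. The bound on $M_l$ follows from (5.2), conditionally on $g$. $\square$

We now follow the algorithm. For an estimate built on the family $\mathcal B$, which excludes the blocks used to learn $\hat\psi$, write $\prec_{\mathcal F}$ and $\prec_{\mathcal G}$ for the relations with $\mathcal F(\mathcal B)$ and $\mathcal G(\mathcal B)$.

*Levels $0$ to $q$.* We show that the error at level $r$ satisfies $u\prec_{\mathcal F}R_r$. W.h.p. $\max_i|\varepsilon_i|\le n^{2/\gamma}$. At level $0$ this gives $|u|\le C|\varepsilon|\le Cn^{3/\gamma}\le CR_0$.

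For $1\le r\le q$, the sine score satisfies

$$\Big|\int g'\,dF-1\Big|\le2E|\varepsilon_1/R_r|^\gamma\le C\rho.$$

By (d) and (5.1), the pilots satisfy $|x_i^Tu_l|\le CR_{r-1}\rho^2=C\rho R_r$ for all $i,l$, w.h.p. Thus Lemma 4 applies with $R=R_r$. Since $g$ is odd and bounded by $R_r$, Hoeffding's inequality shows that the first term of (5.5) is $\prec_{\mathcal F}R_r$. By (a)–(c), so are the other terms. At level $q$ we obtain $u\prec_{\mathcal F}\kappa$.

*The learned score.* Let $\varphi$ be one of the finitely many Schwartz functions defining $A_{m_*}$ and $V_{m_*}$. Expansion (5.6) uses only the bounds on the derivatives and the pilots, so it holds for $\varphi$ with $R=1$.

Average it over the spare block. The vector multiplying $u_l$ is $\mathcal F(\mathcal B_l)$-measurable. Since $\|X_B\|\le1$, its norm is at most $Cn^{-1/2}$ w.h.p. By $u_l\prec_{\mathcal F}\kappa$ and Hoeffding's inequality, every entry is estimated within $C\kappa\sqrt{\log n/n}$ w.h.p. Hence w.h.p. Step 3 selects $m_*$, and

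$$|\hat\theta-\theta_{m_*}|\le C\kappa\sqrt{\log n/n}\le C\rho.$$

So $\hat\psi$ satisfies the conditions of Lemma 4 with $R=1$. For every block $B$ and $l\le m_*$, Hoeffding's inequality gives $|X_B^Tb_l(\varepsilon_B)|\le C\sqrt{p\log n}$ w.h.p. Therefore, w.h.p.,

$$|X_B^T(\hat\psi-\psi)(\varepsilon_B)|\le C\kappa\sqrt h\log n\le C\rho.$$

*Levels $q+1$ to $2q$.* Suppose that the pilot errors are $\prec_{\mathcal F}\kappa$. By (d) and (5.1), Lemma 4 applies with $R=1$ and gives

$$u=G_B^{-1}X_B^T\psi(\varepsilon_B)+\sum_lM_lu_l+u^\circ,\tag{5.7}$$

with $\|M_l\|\le C\rho$ and $|u^\circ|\le C\rho$ w.h.p. Then $u\prec_{\mathcal F}\kappa$ again, so (5.7) holds at all these levels.

Now pass to the larger $\sigma$-fields. At level $q$, properties (b) and (d) give the crude bound $u\prec_{\mathcal G}\rho^{1-q}$. If the pilot errors are $\prec_{\mathcal G}R$, then (5.7), Lemma 3, and (a)–(c) give $u\prec_{\mathcal G}1+\rho R$. Hence the errors at level $2q-1$ are $\prec_{\mathcal G}1$. One more application of (5.7) shows that, at level $2q$,

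$$u-G_B^{-1}X_B^T\psi(\varepsilon_B)\prec_{\mathcal S}\rho.$$

*Conclusion.* In Step 5 each block is the final block exactly once, and $\|(NG_B)^{-1}-I_p\|\le C\rho$. By Lemma 3, (a), and (c),

$$\tilde\beta-\beta-X^T\psi(\varepsilon)\prec_{\mathcal S}\rho,\qquad\tilde\beta-\beta\prec_{\mathcal S}1.\tag{5.8}$$

We have $v_j^T\xi=(X^Tv_j)^T(\tilde\beta-\beta)$, where $X^Tv_j$ is $\mathcal S$-measurable with norm zero or one. Part 1 follows from (5.8) and Lemma 1.

For part 2, replace any zero direction by a fixed unit vector. By (5.8) and Lemma 3, each of the $K$ inner products converges to $N(0,\tau^2)$. A union bound gives

$$\limsup_nP\{\Lambda^2>2\tau^2(\log K+t)\}\le e^{-t},$$

and Lemma 1 applies. Part 3 was proved in Lemma 2. $\square$

### 5.3. Proof of Theorem 2

Constants now depend only on $F$ and $s_0$. We take $1\le t\le n/C$.

*The transformation is bounded.* Let $M_m(s)$ be the $2\times m$ matrix with columns $(Eg_l'(Y_1),\,E\{Y_1g_l(Y_1)\})^T$, where $Y_1\sim F*N(0,s^2)$. Suppose that its rank is below two for every $m$. As in Lemma 2, the law $P$ of $Y_1$ then satisfies $c_0P'=c_1yP$ with $(c_0,c_1)\ne0$. So $P$ is normal or a point mass. Dividing characteristic functions shows that the same is true of $F$, contrary to Condition 1.

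By continuity and compactness, there is an $m$ for which the smaller singular value of $M_m(s)$ is bounded away from zero on $[0,s_0]$. By Hoeffding's inequality, the empirical matrix has the same property with probability $1-Ce^{-cn}$. On that event (2.4) is solvable, $|\theta|\le C$, and $\sup|T|\le C$.

*The components along $\mu$ and $\varepsilon$.* By Stein's identity, the variables $g_l(Y_i)\mu_i-s^2g_l'(Y_i)$ are centered. They are bounded by $2^{-l}(|\mu_i|+s^2)$, so they are sub-Gaussian with scale $Cs2^{-l}$. With probability $1-Ce^{-t}$, their sums over $i$ are at most $Cs2^{-l}\sqrt{n(t+l)}$ in absolute value, for all $l$. Multiplying by $\theta_l$, summing, and using (2.4), we obtain

$$|T(Y)^T\mu-ns^2|\le Cs\sqrt{nt}.$$

With probability $1-Ce^{-t}$ we also have

$$\big||\mu|^2-ns^2\big|\le Cs^2\sqrt{nt},\qquad|\mu^T\varepsilon|\le s|\varepsilon|\sqrt{2t},\qquad|\varepsilon|^2\ge cn.$$

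Recall that $\xi=T(Y)-\mu$. By (2.4), $\xi^T\varepsilon=n\hat s^2-T(Y)^T\mu-\mu^T\varepsilon$. Hence

$$|\xi|\le C\sqrt n,\qquad|\xi^T\mu|\le C\sqrt t\,|\mu|,\qquad|\xi^T\varepsilon|\le n|\hat s^2-s^2|+C\sqrt t\,|\varepsilon|.$$

Let $\Pi$ be the projection on the span of $\mu$ and $\varepsilon$. Since $t\le n/C$, the preceding bounds give $|\mu^T\varepsilon|\le|\mu||\varepsilon|/2$. Consequently

$$|\Pi\xi|^2\le C\{t+n^2(\hat s^2-s^2)^2/|\varepsilon|^2\}.\tag{5.9}$$

*The remaining component.* Write $X=\mu a^T+X_0$, where $a=\Sigma\beta/s^2$, or $a=0$ if $s=0$. Then $X_0$ has i.i.d. centered normal rows and is independent of $(\mu,\varepsilon)$.

Given $(X,\varepsilon,U)$, draw $O$ from Haar measure on the orthogonal transformations that fix $\mu$ and $\varepsilon$. Then $(OX,\varepsilon,U)$ has the same law as $(X,\varepsilon,U)$. Replacing $X$ by $OX$ leaves $\mu$, $Y$, and $\Gamma$ unchanged. It therefore leaves $\xi$ and $\Pi$ unchanged and replaces $v_j$ by $Ov_j$.

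Conditionally, $O(I_n-\Pi)v_j$ is uniform on a sphere of radius at most one in a space of dimension at least $n-2$. A coordinate of a uniform unit vector in $\mathbb R^d$ exceeds $x$ with probability at most $e^{-dx^2/2}$. Thus, with probability $1-e^{-t}$,

$$\max_jv_j^T(I_n-\Pi)\xi\le|\xi|\sqrt{2(\log K+t)/(n-2)}.$$

Together with (5.9) and Lemma 1, this proves part 1.

Under the tail condition of part 2, for $0<\lambda\le1$,

$$1-Ee^{-\lambda\varepsilon_1^2}\ge(1-e^{-1})P(|\varepsilon_1|>\lambda^{-1/2})\ge c\sqrt\lambda.$$

Hence $P(|\varepsilon|^2\le x)\le\exp(\lambda x-cn\sqrt\lambda)$. Take $x=c^2n^2/(4t)$ and $\sqrt\lambda=2t/(cn)$. This gives $n^2/|\varepsilon|^2\le Ct$ with probability $1-e^{-t}$, which proves part 2.

In part 3, $|Y|^2/n$ and $\hat\sigma^2$ are unbiased for $s^2+\sigma^2$ and $\sigma^2$, with variances at most $C/n$. So $\hat s^2-s^2=O_P(n^{-1/2})$. Since $|\varepsilon|^2\ge cn$ with probability tending to one, part 1 gives the result. $\square$

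### 5.4. Proof of Theorem 3

Fix $0<\delta<1/2$ and a large $p$, and put

$$a^2=\frac{2(1-\delta)\log p}{I},\qquad K=\big\lceil p^{\,1-(1-2\delta)/(I\sigma^2)}\big\rceil\le p.$$

Let $\beta^{(l)}$ be $a/\sqrt n$ times the $l$th coordinate vector. Let $P_l$ be the corresponding law of $Y$, and let $P_0$ correspond to $\beta=0$. The $j$th candidate is $X\beta^{(l)}$, where $l$ indexes the $j$th largest coordinate of $X^TY$. Limits below are taken first as $n\to\infty$ and then as $p\to\infty$.

We first show that under $P_l$ some candidate has zero loss with probability tending to one. If $\sigma=\infty$, then $K=p$ and this is certain. Otherwise $X^TY/(\sigma\sqrt n)$ converges to a standard normal vector shifted by $a/\sigma$ in coordinate $l$. That coordinate exceeds $a/\sigma-(\log p)^{1/4}$ with probability tending to one. The expected number of other coordinates above this level is at most $p^{1-(1-\delta)/(I\sigma^2)+o(1)}=o(K)$. Markov's inequality gives the assertion.

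Now take any estimator $\hat\mu$, and let

$$\mathcal L=\{l:|\hat\mu-X\beta^{(l)}|^2\le(1-2\delta)a^2\}.$$

The vectors $X\beta^{(l)}$ are asymptotically orthogonal with length $a$. The average squared distance from any point to $r$ of them is therefore at least $a^2(1-1/r)-o(1)$. So $|\mathcal L|\le1/\delta$ for large $n$. A change of measure gives

$$\frac1p\sum_lP_l(l\in\mathcal L)\le\max_lP_l\Big(\frac{dP_l}{dP_0}>p^{1-\delta/2}\Big)+\frac{p^{-\delta/2}}{\delta}.\tag{5.10}$$

We use local asymptotic normality for regression shifts (Hájek and Šidák (1967, Chapter VI)). If $I<\infty$, the largest shift tends to zero, and the sum of squared shifts tends to $a^2$, then $\log(dP_l/dP_0)$ converges under $P_l$ to $N(Ia^2/2,\,Ia^2)$. Here $Ia^2/2=(1-\delta)\log p$, so the right side of (5.10) tends to zero.

Thus $n\Delta(\hat\mu)>(1-2\delta)a^2$ with probability tending to one, on average over $l$ and uniformly over estimators. Finally,

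$$\frac{(1-2\delta)a^2}{\log K}\to\frac{2(1-\delta)(1-2\delta)}{I-(1-2\delta)\sigma^{-2}},$$

and this limit exceeds $c$ when $\delta$ is small. This proves the result for fixed designs.

An i.i.d. $N(0,I_p)$ design satisfies the two design conditions almost surely, and the $\beta^{(l)}$ do not depend on $X$. Fatou's lemma, applied to the average over $l$, gives the last assertion. $\square$
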